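# The Range of Calibration Estimators of Average Treatment Effects over All Distance Measures

Claude

*Autonomous unpublished manuscript*

**Summary**. Calibration weights that balance a growing number $K$ of covariate moments give an efficient estimator of the average treatment effect for each fixed distance measure in a wide class. We study the set of estimates that the whole class produces from one sample of size $N$. We consider polynomial moments on a cube, positive weights, outcomes in $[0,1]$, and $K=O(N^\nu)$ with $\nu<1/11$. The set of estimates is asymptotically contained in an explicit interval: Manski's no-assumption bounds, with the assignment probability of each group divided by its maximum. This interval is a single point exactly when the propensity score is constant. For a scalar covariate, a generic smooth propensity score and outcomes that reach both ends of their range, the calibration estimates fill the entire interval. In every dimension, a nonconstant propensity score allows a distance chosen without the outcomes to reduce the effective sample size to order $K$, and no further. We also give two safeguards. Under the usual smoothness conditions, efficiency is uniform over distances whose derivatives grow subpolynomially in $N$. Balancing moments within shrinking strata gives consistency uniformly over all distances.

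*Keywords*: Calibration weighting; Covariate balance; Majorization; Moment problem; Partial identification.

## 1. Introduction

Calibration is a common way of adjusting for confounding in an observational study. The treated and the controls are reweighted so that chosen covariate moments agree with those of the combined sample. Among all weights with this property, one selects those closest to uniform weights. The analyst therefore makes two choices: the moments, and the measure of distance. Familiar distances lead to entropy balancing (Hainmueller; 2012), minimum variance weights (Zubizarreta; 2015) and empirical likelihood. Josey et al. (2021) give a general framework.

Existing theory suggests that the second choice matters little. Deville and Särndal (1992) showed that survey calibration estimators with different distances are asymptotically equivalent. Chan et al. (2016) proved that, when the number of moments grows with the sample size, every distance in a wide class attains the efficiency bound of Robins et al. (1994) and Hahn (1998). Wang and Zubizarreta (2020) weakened the smoothness conditions, and Han and Ding (2026) give a recent treatment of the quadratic distance. In each of these results, the distance is fixed before the sample size tends to infinity.

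An analyst, however, holds one sample and may choose any member of the class. Since the theory recommends no member in particular, it is natural to ask which estimates can be obtained by changing the distance alone. We are not aware of an earlier study of this set. The closest work concerns a fixed number of possibly misspecified moment restrictions. Schennach (2007) showed that empirical likelihood can behave irregularly in that setting, and Andrews et al. (2025) related the range of estimates obtainable by changing a weighting matrix to the overidentification statistic. In our setting every fixed distance has the same, correct, limit.

We obtain three groups of results for polynomial moments, positive weights and bounded outcomes. First, all calibration estimates lie asymptotically in an explicit interval, which is a rescaled version of the bounds of Manski (1990). Second, this interval is sharp for a scalar covariate, under a generic condition on the propensity score and a support condition on the outcome. Every interior point is then, with probability tending to one, the calibration estimate for some smooth distance, used in both treatment groups. Thus estimators that are individually efficient collectively fill an interval that does not shrink. Third, in any dimension we find the smallest effective sample size in the class, and two restrictions under which the distance may be chosen after seeing the data. We do not know whether the interval is filled when there are several continuous covariates.

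Section 2 describes the class and gives the results on its range. Section 3 considers distances chosen without the outcomes, and Section 4 presents the two safeguards. Limitations are discussed in Section 5. All proofs are in the appendices.

## 2. The range of the estimates

### 2.1. Notations and basic framework

We observe independent copies $(T_i,X_i,Y_i)$, $i=1,\ldots,N$, of a binary treatment $T$, covariates $X\in[0,1]^r$ and an outcome $Y=TY(1)+(1-T)Y(0)$. The parameter of interest is $\tau\triangleq\mathbb E\{Y(1)-Y(0)\}$. Write $\pi(x)\triangleq\mathbb P(T=1\mid X=x)$ and $m_j(x)\triangleq\mathbb E\{Y(j)\mid X=x\}$.

Let $\mathcal P_d$ be the polynomials of total degree at most $d$, let $K$ be its dimension, and let $u$ be a vector of basis functions. Weights $w_1,\ldots,w_N$ are *balanced* if

$$\sum_{i=1}^N T_iw_iu(X_i)=\sum_{i=1}^N(1-T_i)w_iu(X_i)=\sum_{i=1}^N u(X_i).\tag{1}$$

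Following Chan et al. (2016), we index distances by their concave duals. Let $\mathcal R$ consist of all infinitely differentiable $\rho:\mathbb R\to\mathbb R$ such that $\rho''<0$ and $\rho'$ has range $(0,\infty)$. Every member satisfies their Assumption 8. A treated unit receives the weight $w_i(\rho)=\rho'\{\hat\lambda^Tu(X_i)\}$, where $\hat\lambda$ maximizes

$$\sum_{i=1}^N\left[T_i\rho\{\lambda^Tu(X_i)\}-\lambda^Tu(X_i)\right].\tag{2}$$

Control weights are defined by replacing $T_i$ with $1-T_i$, keeping the same $\rho$. The estimator and its range are

$$\hat\tau(\rho)\triangleq\frac1N\sum_{i=1}^N(2T_i-1)w_i(\rho)Y_i,\qquad \mathcal S_N\triangleq\{\hat\tau(\rho):\rho\in\mathcal R\}.$$

Under Assumptions 3 and 4 below, with probability tending to one, the weights exist and are unique for all $\rho\in\mathcal R$ simultaneously.

### 2.2. Which weights are calibration weights

Put $\psi\triangleq-(\rho')^{-1}$. This increasing function is the derivative of the distance measure, up to an additive constant. The first order conditions for (2) say that (1) holds and that, within each group,

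$$\psi(w_i)=\eta(X_i)\quad\text{for some }\eta\in\mathcal P_d.\tag{3}$$

We call $\eta$ the index of that group.

Conversely, take positive balanced weights and an index for each group. Suppose the $N$ pairs $(w_i,\eta(X_i))$ lie on the graph of one strictly increasing function. A smooth increasing diffeomorphism $\psi:(0,\infty)\to\mathbb R$ can be passed through these finitely many points, with any prescribed positive slopes at them. The weights then equal $w_i(\rho)$ for the corresponding $\rho\in\mathcal R$. In particular, $\mathcal S_N$ contains the empirical likelihood and inverse logistic estimates when they exist, and the quadratic estimate when its weights are positive.

### 2.3. Large sample properties

Assumption 1. *Given $X$, the treatment $T$ is independent of $(Y(0),Y(1))$.*

Assumption 2. *The potential outcomes lie in $[0,1]$, and $m_0$ and $m_1$ are continuous.*

Assumption 3. *The density of $X$ on $[0,1]^r$ is bounded away from zero and infinity. The function $\pi$ is continuous, with values in $(0,1)$.*

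Assumption 4. *$K\to\infty$ and $K=O(N^\nu)$ for some $\nu<1/11$.*

Assumption 5. *For each $\epsilon>0$ and $j=0,1$, both $\mathbb P\{Y(j)\le\epsilon\mid X\}$ and $\mathbb P\{Y(j)\ge1-\epsilon\mid X\}$ are bounded away from zero.*

Assumption 6. *The covariate is scalar and $\pi$ is twice continuously differentiable. Its maximum and its minimum are each attained at a single point, which is either an endpoint with $\pi'\ne0$ or an interior point with $\pi''\neq0$. Moreover, $\max\pi+\min\pi\ne1$.*

Assumption 4 includes every growth rate allowed by Chan et al. (2016). Assumptions 5 and 6 are used only for sharpness. Assumption 5 holds for a binary outcome whose conditional success probabilities stay away from 0 and 1. For a scalar covariate, Assumption 6 holds on an open dense set of twice continuously differentiable propensity scores. Its last condition is needed only to use one $\rho$ in both groups.

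Let $\bar\pi_1\triangleq\max\pi$ and $\bar\pi_0\triangleq\max(1-\pi)$. For $j=0,1$, define

$$L_j\triangleq\frac{\mathbb E\{I(T=j)Y\}}{\bar\pi_j},\qquad U_j\triangleq1-\frac{\mathbb E\{I(T=j)(1-Y)\}}{\bar\pi_j},\tag{4}$$

and put $\tau_L\triangleq L_1-U_0$ and $\tau_U\triangleq U_1-L_0$.

Theorem 1. *Under Assumptions 1–4, for every $\epsilon>0$,*

$$\mathbb P\{\mathcal S_N\subset[\tau_L-\epsilon,\tau_U+\epsilon]\}\to1.$$

*In particular, if $\pi$ is constant, then $\sup_{\rho\in\mathcal R}|\hat\tau(\rho)-\tau|\xrightarrow{p}0$.*

Theorem 2. *Under Assumptions 1–6, for every $\epsilon>0$,*

$$\mathbb P\{\mathcal S_N\supset[\tau_L+\epsilon,\tau_U-\epsilon]\}\to1.$$

*Hence $\mathcal S_N$ converges in probability to $[\tau_L,\tau_U]$ in the Hausdorff distance.*

Theorem 1 is proved in Appendix A. It uses the classical representation of a convex function as a mixture of absolute deviations (Hardy et al.; 1952).

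Theorem 2 is proved in Appendix B. The construction gives the treated a nearly common weight, as large as balance permits, and places the remaining mass on about $d/2$ points. This decomposition into a reference measure and a few atoms is familiar from the moment problem (Karlin and Studden; 1966; Pisarenko; 1973). We then move the atoms to neighbouring units with extreme outcomes. The difficulty is to restore exact balance while preserving (3). We show that the randomness of treatment assignment provides enough freedom to do so.

### 2.4. Interpretation

If $\bar\pi_0$ and $\bar\pi_1$ are replaced by one, (4) becomes the bounds of Manski (1990), which do not assume unconfoundedness. To interpret the rescaling, write $\pi(x)=\bar\pi_1\times\{\pi(x)/\bar\pi_1\}$. Selection into treatment then has a completely random stage and a covariate-dependent stage. Under the assumptions of Theorem 2, the class as a whole corrects for the first stage, and leaves the full Manski uncertainty for the second.

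The interval contains $\tau$, and its length is

$$\tau_U-\tau_L=\left\{1-\frac{\mathbb E\,\pi(X)}{\bar\pi_1}\right\}+\left\{1-\frac{1-\mathbb E\,\pi(X)}{\bar\pi_0}\right\}.$$

This is zero exactly when $\pi$ is constant.

For example, let $X$ be uniform on $[0,1]$, let $\pi(x)=0.2+0.5x$, and let the potential outcomes be fair coin tosses independent of $(T,X)$. There is no treatment effect, and the covariate does not affect the outcome. Nevertheless, with probability tending to one, every number in $[-0.33,0.33]$ is a calibration estimate with positive weights and exact three-way balance. This does not contradict the efficiency theorem of Chan et al. (2016), because the required $\rho$ depends on the sample.

## 3. Distances chosen without the outcomes

The distances in Theorem 2 are selected using the outcomes. Weights are often chosen at the design stage, so we next ask how much can be lost without them. Define the effective size of the treated sample by

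$$N_{\rm eff}(\rho)\triangleq N^2\Big/\sum_{i=1}^NT_iw_i(\rho)^2.$$

Theorem 3. *Under Assumptions 3 and 4, there is a constant $C$ such that the following hold with probability tending to one.*

*(a) For all $\rho\in\mathcal R$, $\max_iw_i(\rho)\le CN/K$ and $N_{\rm eff}(\rho)\ge K/C$.*

*(b) If $\pi$ is not constant, the balanced weights minimizing $\sum_iw_i^{-\alpha}$ over $w_i>0$ have $N_{\rm eff}\le CK$ for all sufficiently large $\alpha$. How large $\alpha$ must be depends only on the treatments and covariates.*

The distances in (b) belong to the family of Cressie and Read (1984), and by Section 2.2 their weights arise from members of $\mathcal R$. If the conditional outcome variances are bounded away from zero, the weighted treated mean then has conditional standard deviation of order $K^{-1/2}$. The number of moments takes the place of the sample size.

Part (a) also shows that a standard error need not reveal the error in Theorem 2. The variance estimator of Chan et al. (2016) can be written as

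$$\hat V=\frac1N\sum_{i=1}^N\left[(2T_i-1)w_i\{Y_i-\tilde m_{T_i}(X_i)\}+\tilde m_1(X_i)-\tilde m_0(X_i)-\hat\tau\right]^2,$$

where $\tilde m_j$ is the least squares fit on $u$ in group $j$, weighted by $|\rho''|$. By Section 2.2, we can arrange that $\rho''=-1$ at all sample indices without changing the weights. The $\tilde m_j$ are then ordinary least squares fits. If $m_0$ and $m_1$ have more than $r$ continuous derivatives, these fits are uniformly consistent (Newey; 1997), and (a) gives $(\hat V/N)^{1/2}=O_p(K^{-1/2})$. Every estimate in Theorem 2 can then be reported with a confidence interval whose length tends to zero.

## 4. Two safeguards

### 4.1. Distances with controlled derivatives

Assumption 7. *The function $\pi$ has $s>13r$ continuous derivatives, $m_0$ and $m_1$ have $t>3r/2$ continuous derivatives, and $K\asymp N^\nu$ with $1/(s/r-2)<\nu<1/11$.*

These are the smoothness and growth conditions of Chan et al. (2016). Fix a compact interval $W\subset(1,\infty)$ whose interior contains the ranges of $1/\pi$ and $1/(1-\pi)$. Increasing affine transformations of $\psi$ do not change the weights. Let $\mathcal R(\Gamma)$ consist of those $\rho\in\mathcal R$ for which, after such a transformation,

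$$\psi'\ge1\quad\text{and}\quad|\psi^{(j)}|\le\Gamma\ \ (0\le j\le s)\qquad\text{on }W.$$

Denote the efficient influence function by

$$\varphi_{eff}\triangleq m_1(X)-m_0(X)-\tau+\frac{T\{Y-m_1(X)\}}{\pi(X)}-\frac{(1-T)\{Y-m_0(X)\}}{1-\pi(X)}.$$

Theorem 4. *Under Assumptions 1–3 and 7, if $1\le\Gamma_N=N^{o(1)}$, then*

$$\sup_{\rho\in\mathcal R(\Gamma_N)}\left|\hat\tau(\rho)-\tau-\frac1N\sum_{i=1}^N\varphi_{eff}(T_i,X_i,Y_i)\right|=o_p(N^{-1/2}).$$

Any choice from $\mathcal R(\Gamma_N)$ is therefore efficient, even one that uses the outcomes. The proof shows that the weights lie in $W$, so only the behaviour of $\psi$ on $W$ matters. The conclusion covers exponential tilting, empirical likelihood, and the quadratic and inverse logistic distances. It also covers, simultaneously, all Cressie–Read indices in a symmetric interval of length $o(\log N)$.

### 4.2. Moments within strata

Alternatively, one may leave the distance unrestricted and change the moments.

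Theorem 5. *Suppose Assumptions 1–3 hold. Divide $[0,1]^r$ into congruent subcubes, and let $u$ span the functions that are polynomials of a fixed degree on each subcube, with no continuity constraints. If the dimension $K$ of $u$ satisfies $K\to\infty$ and $K^2=o(N)$, then*

$$\sup_{\rho\in\mathcal R}|\hat\tau(\rho)-\tau|\xrightarrow{p}0.$$

The calibration problem separates over the subcubes, and within a small subcube the study is nearly randomized.

## 5. Discussions

The first order equivalence of calibration estimators holds for each fixed distance, but need not hold uniformly over the class. For a scalar covariate under Assumptions 1–6, Theorems 1 and 2 determine the extent of the failure. The distances that reach the ends of the interval are very steep, and they put a fixed share of the total weight on fewer than $K$ units. Reporting the largest weights or the effective sample size would expose them, whereas a table of the balanced moments would not.

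We have proved sharpness only for $r=1$. When $r\ge2$, the nearest unit with an extreme outcome is typically at distance of order $N^{-1/r}$, which is more than our repair argument can absorb. We have not treated negative weights, and we do not claim that the growth rate in Theorem 4 is optimal. The results are asymptotic, and we have not studied how much of the interval is filled at practical sample sizes.

## A. Proofs of Theorems 1, 3 and 5

We give the arguments for the treated group, since those for the controls are identical. We write $\sum_T$ for a sum over treated units, $\sum$ for a sum over all units, and $g_i$ for $g(X_i)$. The positive constants $C$ and $\kappa$ may change from line to line, but do not depend on $N$ or $\rho$. Norms $\|\cdot\|_p$ refer to Lebesgue measure. Statements about the sample hold on events, not depending on $\rho$, whose probability tends to one.

Take $u$ to consist of orthonormal products of Legendre polynomials, so that $\sup|u|\le CK$. The matrices $N^{-1}\sum u_iu_i^T$ and $\hat G\triangleq N^{-1}\sum_Tu_iu_i^T$ differ from their means by $O_p(K^{3/2}N^{-1/2})$ in Frobenius norm. Their eigenvalues therefore lie in $[\kappa,C]$.

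Lemma 1. *There are balanced weights $w^\circ$ with $\max_{i:T_i=1}|w_i^\circ-1/\pi_i|=o_p(1)$. Moreover, (2) has a unique maximizer for every $\rho\in\mathcal R$.*

*Proof.* The vector $b\triangleq N^{-1}\sum(1-T_i/\pi_i)u_i$ has mean zero, and $|b|=O_p\{(K/N)^{1/2}\}$. The weights $w^\circ_i=1/\pi_i+u_i^T\hat G^{-1}b$ are balanced, and the correction is uniformly $O_p(K^{3/2}N^{-1/2})$.

By balance, (2) equals $\sum_T\{\rho(\lambda^Tu_i)-w_i^\circ\lambda^Tu_i\}$. Since $w_i^\circ>0$, each term is bounded above and tends to $-\infty$ as $|\lambda^Tu_i|\to\infty$. As $\hat G$ is nonsingular, the sum is strictly concave and attains its maximum. ∎

Lemma 2. *For every $\rho\in\mathcal R$ there is a level $c\in[\min_Tw^\circ,\max_Tw^\circ]$ such that*

$$\sum\nolimits_T|w_i(\rho)-c|\le\sum\nolimits_T|w_i^\circ-c|.$$

*Proof.* Let $D'=\psi$ and $H(c)=\sum_T(|w_i^\circ-c|-|w_i-c|)$. The two sets of weights have the same sum. Hence, by convexity, (3) and balance,

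$$\frac12\int_0^\infty D''(c)H(c)\,dc=\sum\nolimits_T\{D(w_i^\circ)-D(w_i)\}\ge\sum\nolimits_T\eta_i(w_i^\circ-w_i)=0.$$

Outside the stated interval, $\sum_T|w_i^\circ-c|=|\sum_T(w_i-c)|$, so $H\le0$ there. If the continuous function $H$ were negative throughout the interval, the integral would be negative. ∎

*Proof of Theorem 1.* Let $Z$ be either $Y$ or $1-Y$, and put $z(x)=\mathbb E(Z\mid X=x,T=1)$. Since $\sum_Tw_i=N$, it suffices to show that

$$\inf_\rho N^{-1}\sum\nolimits_Tw_iZ_i\ge\mathbb E(TZ)/\bar\pi_1-o_p(1).\tag{5}$$

Fix $\epsilon>0$. The functions obtained by truncating $(1/\pi-c)/\epsilon$ to $[-1,1]$, for $c\in\mathbb R$, form an equicontinuous family. They can therefore be approximated uniformly within $\epsilon$ by Bernstein polynomials with values in $[-1,1]$ and degree not depending on $c$. Let $g$ be this polynomial for the level $c$ of Lemma 2. Similarly, let $\tilde z$ be a polynomial with values in $[0,1]$ that is within $\epsilon$ of $z$. For large $N$, the polynomials $g$, $\tilde z$ and $g\tilde z$ belong to $\mathcal P_d$.

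By Lemma 1, $(w_i^\circ-c)g_i\ge|w_i^\circ-c|-C\epsilon$. Balance and Lemma 2 give

$$\sum\nolimits_T(w_i-c)g_i=\sum\nolimits_T(w_i^\circ-c)g_i\ge\sum\nolimits_T|w_i-c|-C\epsilon N.$$

Put $h_i=\frac12(1-g_i)w_i+\frac12(1+g_i)c$. Then $h_i-\min(w_i,c)=\frac12\{|w_i-c|-g_i(w_i-c)\}$ is nonnegative, and so

$$\sum\nolimits_T|h_i-\min(w_i,c)|\le C\epsilon N.\tag{6}$$

Next, write $\min(w_i,c)=\int_0^cI(w_i>a)\,da$. By (3), each set $\{i:T_i=1,\ w_i>a\}$ is cut out by a half-space in $u_i$. There are at most $(N+1)^{K+1}$ such sets. Hoeffding's inequality, conditional on the treatments and covariates, yields

$$\sup_\rho\left|N^{-1}\sum\nolimits_T\min(w_i,c)(Z_i-z_i)\right|=O_p\{(K\log N/N)^{1/2}\}.\tag{7}$$

Using $Z_i\ge0$, (7) and (6), we obtain $\sum_Tw_iZ_i\ge\sum_Th_i\tilde z_i-C\epsilon N-o_p(N)$, uniformly in $\rho$. Finally, balance gives

$$\sum\nolimits_Th_i\tilde z_i=\sum\nolimits_T\left(\frac{1-g_i}2w_i^\circ+\frac{1+g_i}2c\right)\tilde z_i\ge\left(\min\nolimits_Tw^\circ\right)\sum\nolimits_T\tilde z_i.$$

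Since $\min_Tw^\circ\ge1/\bar\pi_1-o_p(1)$ and $\epsilon$ is arbitrary, (5) follows. ∎

*Proof of Theorem 3.* (a) For each $x_0$ in the cube, there is a polynomial $q$ of degree at most $d/2$ with $q(x_0)=1$ and $\|q\|_2^2\le C/K$. Indeed, write each coordinate as $(1+\cos\theta)/2$, and take the product over coordinates of

$$\sum_{0\le j\le d/(2r)}\cos j\theta\cos j\theta_0\Big/\sum_{0\le j\le d/(2r)}\cos^2j\theta_0.$$

Each denominator is at least $\kappa d$, which gives the norm bound. With $x_0=X_i$, positivity and balance imply $w_i\le\sum_jq(X_j)^2\le CN/K$. Hence $\sum_Tw_i^2\le CN^2/K$.

(b) Let $c^*>0$ be the largest value of $\min_Tw_i$ over balanced weights. The minimizer of $\sum_Tw_i^{-\alpha}$ satisfies $\min_Tw_i\ge N^{-1/\alpha}c^*$. Every limit point $w^*$ as $\alpha\to\infty$ therefore attains $c^*$.

By linear programming duality, there is $p\in\mathcal P_d$ with $\sum_Tp_i=1$ and $p_i=0$ whenever $w_i^*>c^*$. Almost surely, any $K$ of the vectors $u_i$ are linearly independent. Thus fewer than $K$ of the weights exceed $c^*$, and

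$$\sum\nolimits_T(w_i^*)^2\ge\left(N-c^*\sum T_i\right)^2\Big/K.$$

For any fixed nonnegative polynomial $q\neq0$, balance gives $c^*\le\sum q_i/\sum_Tq_i$. Taking $q$ concentrated near a maximizer of $\pi$ shows that $c^*\le1/\bar\pi_1+o_p(1)$. Since $\mathbb ET<\bar\pi_1$, the displayed lower bound is at least $\kappa N^2/K$. This holds for every limit point, and (b) follows by compactness. ∎

*Proof of Theorem 5.* Now $\sup|u|\le CK^{1/2}$ for an orthonormal basis, so Lemma 1 holds with error $O_p(KN^{-1/2})$. Lemma 2 applies separately to each subcube $A$. It gives a level $c_A$, within the range of $w^\circ$ on $A$, such that

$$\sum_{T_i=1,\,X_i\in A}|w_i-w_i^\circ|\le2\sum_{T_i=1,\,X_i\in A}|w_i^\circ-c_A|.$$

By uniform continuity of $\pi$, the oscillation of $w^\circ$ on a subcube is uniformly $o_p(1)$. Hence $\sup_\rho N^{-1}\sum_T|w_i-1/\pi_i|=o_p(1)$. The result follows because $Y$ is bounded. ∎

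## B. Proof of Theorem 2

Throughout this appendix $r=1$ and $K=d+1$.

### B.1. Preliminaries

For $g\in\mathcal P_d$ and $x\in[0,1]$,

$$\|g\|_\infty\le Cd^2\|g\|_1,\qquad \{x(1-x)\}^{1/2}|g(x)|\le Cd\|g\|_1,\tag{8}$$

$$|g'(x)|\le Cd^2\min\left[d^2,\{x(1-x)\}^{-1}\right]\|g\|_1.\tag{9}$$

These follow from the inequalities of Nikolskii, Bernstein and Markov (DeVore and Lorentz; 1993, Chapter 4). The first is Nikolskii's inequality for algebraic polynomials. For the others, the trigonometric polynomial $G(\theta)=g(\sin^2\theta)\sin2\theta$ satisfies $\|G\|_\infty\le Cd\|g\|_1$ and $\|G'\|_\infty\le Cd^2\|g\|_1$. Also $\|g'\|_\infty\le2d^2\|g\|_\infty$.

Define a polynomial $M_0$ of degree $d-2$ by

$$M_0(\sin^2\theta)=\frac1{\sin^2\theta}\left(1-\frac{\sin^2d\theta}{d^2\sin^2\theta}\right),$$

and put $M(x)=M_0(x)+M_0(1-x)$. The term in parentheses is of order $\min(1,d^2\sin^2\theta)$, so

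$$M(x)\asymp\min\left[d^2,\{x(1-x)\}^{-1}\right],\qquad\|M\|_1\le C\log d.\tag{10}$$

Fix $\epsilon>0$ and put $\gamma\triangleq(d^2\log N)^{-1}$. Divide $[0,1]$ into equal cells of length $\delta\asymp(\log N)^2/N$. By Chernoff's bound and Assumption 5, each cell contains between $\kappa N\delta$ and $CN\delta$ units, including a treated unit with $Y\ge1-\epsilon$. Since $\delta d^4\to0$, (9) gives

$$\kappa N\|g\|_1\le\sum|g_i|\le CN\|g\|_1\qquad(g\in\mathcal P_d).\tag{11}$$

We also have

$$\left|N^{-1}\sum g_i-\mathbb Eg(X)\right|+\left|N^{-1}\sum\nolimits_Tg_i-\mathbb E\{\pi(X)g(X)\}\right|\le\gamma\|g\|_1\qquad(g\in\mathcal P_d).\tag{12}$$

Indeed, the left side is at most $\|g\|_2\,O_p\{(d/N)^{1/2}\}$ uniformly in $g$, and $\|g\|_2\le Cd\|g\|_1$ by (8).

### B.2. Two lemmas

A *polynomial ranking* is the vector $k=(k_1,\ldots,k_N)$ of ranks of $q(X_1),\ldots,q(X_N)$, for some $q\in\mathcal P_{2d}$ whose values on the sample are distinct. The first lemma repairs a small imbalance without disturbing the order of the weights.

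Lemma 3. *With probability tending to one, the following holds for every polynomial ranking $k$ and every linear functional $\ell$ on $\mathcal P_d$ with $|\ell(g)|\le d^2(\log N)^4\|g\|_1$. There is a function $v$ on $\{1,\ldots,N\}$ such that $|v|\le\gamma$, the map $j\mapsto\gamma j/N+v(j)$ is strictly increasing, and*

$$\sum\nolimits_Tv(k_i)g_i=\ell(g)\qquad(g\in\mathcal P_d).$$

*Proof.* Let $n=\lfloor N/\{d^3(\log N)^2\}\rfloor$. The functions $\Delta_a(j)=(1-|j/n-a|)_+$, $a=0,\ldots,\lceil N/n\rceil$, sum to one on $\{1,\ldots,N\}$. Each is nonzero at no more than $2n$ integers. Define the seminorm

$$F(g)=\sum_a\left|\sum_iT_i\Delta_a(k_i)g_i\right|.$$

Condition on the covariates, and fix $k$ and $g$ with $\|g\|_1=1$. The $T_i$ are independent, with success probabilities bounded away from 0 and 1. Symmetrization and comparison of second and fourth moments give $\mathbb E|\sum e_iT_i|\ge\kappa(\sum e_i^2)^{1/2}$ for all constants $e_i$. By the Cauchy–Schwarz inequality and (11),

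$$\mathbb EF(g)\ge\kappa n^{-1/2}\sum|g_i|\ge\kappa Nn^{-1/2}.$$

Changing $T_i$ changes $F(g)$ by at most $|g_i|$, and $\sum g_i^2\le CNd^2$ by (8) and (11). By the bounded differences inequality (McDiarmid; 1989), $F(g)$ falls below half of this lower bound with probability at most

$$\exp\{-\kappa N/(nd^2)\}\le\exp\{-\kappa d(\log N)^2\}.$$

Polynomial rankings correspond to regions of an arrangement of at most $N^2$ hyperplanes in $\mathbb R^{2d+1}$, so there are at most $N^{Cd}$ of them. The sphere $\|g\|_1=1$ has an $N^{-2}$-net of size at most $N^{Cd}$, and $F(g)\le CNd^2\|g\|_1$ for all $g$. A union bound therefore gives

$$F(g)\ge\kappa Nn^{-1/2}\|g\|_1\quad\text{for all }k\text{ and }g.$$

Put $A=\gamma n/(4N)$. Then

$$AF(g)\ge\kappa N^{1/2}d^{-7/2}(\log N)^{-2}\|g\|_1\ge|\ell(g)|,$$

because $d^{11}(\log N)^{12}=o(N)$ by Assumption 4. By the Hahn–Banach theorem, there are numbers $|\theta_a|\le A$ such that $\ell(g)=\sum_a\theta_a\sum_iT_i\Delta_a(k_i)g_i$ for all $g$. The function $v=\sum_a\theta_a\Delta_a$ satisfies $|v|\le A\le\gamma$ and $|v(j+1)-v(j)|\le2A/n=\gamma/(2N)$. ∎

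The second lemma shows that moving the roots of a polynomial slightly changes few of the ranks that it induces.

Lemma 4. *Let $P\in\mathcal P_d$ be nonzero and have only real roots, at least one of them in $[0,1]$. Obtain $Q$ by moving some of the roots in $[0,1]$ along the real line, each by at most $\delta$. Then the set*

$$E=\left\{(x,y)\in[0,1]^2:(|P(x)|-|P(y)|)(|Q(x)|-|Q(y)|)\le0\right\}$$

*contains at most $CN^2d^2\delta(\log N)^2$ of the pairs $(X_i,X_j)$.*

*Proof.* The roots of $P$ divide $[0,1]$ into at most $d+1$ gaps. On each gap, $\Lambda=\log|P|$ is strictly concave and has a maximizer $x^*$, possibly at 0 or 1. For $x$ in the gap, let $z$ be the nearest root in $[0,1]$. Put $a=|x-z|$, $b=|x-x^*|$ and $e=\min(a,b)$. Since $-\Lambda''(y)\ge(y-z)^{-2}$,

$$|\Lambda'(x)|\ge\frac b{a|x^*-z|}\ge\frac b{a(a+b)}\ge\frac e{2a^2}.\tag{13}$$

Discard the set where $e<2\delta$, which has length at most $Cd\delta$. Elsewhere, $\big|\log|Q|-\Lambda\big|\le2d\delta/a$. Split what remains of each gap into $O(\log N)$ intervals on which $\Lambda$ is monotone and $a$ and $b$ vary by at most a factor of two. For such an interval $I$, let $a_I$ and $e_I$ be the infima of $a$ and $e$. Its length is at most $Ce_I$.

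Suppose $a_I\le a_J$. On $E\cap(I\times J)$ we have $|\Lambda(x)-\Lambda(y)|\le4d\delta/a_I$. Integrating in either order and using (13), the area of this set is at most

$$\frac{Cd\delta}{a_I}\min\left(\frac{e_Ja_I^2}{e_I},\frac{e_Ia_J^2}{e_J}\right)\le Cd\delta\,a_J,$$

since a minimum is at most the geometric mean. The case $a_J\le a_I$ is symmetric. There are $O(d\log N)$ intervals. Each $a_J$ is at most the length of its gap, so $\sum_Ja_J\le C\log N$. It follows that $E$ has area $|E|\le Cd^2\delta(\log N)^2$.

Every section $E_x$ is a union of at most $Cd$ intervals or points. By the cell counts, it contains at most $CN(|E_x|+d\delta)$ units. By symmetry of $E$,

$$\sum_i|E_{X_i}|=\int_0^1\#\{i:X_i\in E_y\}\,dy\le CN(|E|+d\delta).$$

The number of pairs in $E$ is therefore at most $CN^2(|E|+d\delta)$. ∎

### B.3. The construction

*Step 1: a common weight and a few atoms.* Let $\mathcal C$ be the set of $p\in\mathcal P_d$ with $p\ge0$ on $[0,1]$ and $\sum_Tp_i=1$. Let $\mathcal Q$ be the convex hull of the permutations of $(1/N,2/N,\ldots,1)$. Both sets are compact and convex. By Kakutani's fixed point theorem, there is a pair $(p^*,R^*)\in\mathcal C\times\mathcal Q$ such that

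$$p^*\text{ minimizes }\sum(1-\gamma T_iR_i^*)p_i\text{ over }\mathcal C,\qquad R^*\text{ minimizes }\sum R_ip_i^*\text{ over }\mathcal Q.$$

By the rearrangement inequality, $NR^*$ is a convex combination of rank vectors of $-p^*$, with ties broken in various ways.

Let $c$ be the value of the first minimum. The functional $g\mapsto\sum\{1-T_i(c+\gamma R_i^*)\}g_i$ is nonnegative on nonnegative members of $\mathcal P_d$, and it vanishes at $p^*$. A linear functional on $\mathcal P_d$ with the first property is integration against a nonnegative measure on $[0,1]$ (Karlin and Studden; 1966, Chapter II). Thus

$$\sum g_i=\sum\nolimits_T(c+\gamma R_i^*)g_i+\int g\,d\xi\qquad(g\in\mathcal P_d),\tag{14}$$

where $\xi\ge0$ is supported on the zeros of $p^*$.

By (11) and (12), $c$ is within $C\gamma$ of the minimum of $\mathbb Ep(X)/\mathbb E\{\pi(X)p(X)\}$ over nonzero nonnegative $p\in\mathcal P_d$. As $d\to\infty$, this minimum decreases to $1/\bar\pi_1$. Hence $c\to1/\bar\pi_1$. The same bounds give

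$$\left|N^{-1}\int g\,d\xi-\mathbb E[\{1-c\pi(X)\}g(X)]\right|\le C\gamma\|g\|_1\qquad(g\in\mathcal P_d).\tag{15}$$

Taking $g=1$ and $g=M$, and using (10), we obtain

$$\frac{\xi([0,1])}N\to1-\frac{\mathbb ET}{\bar\pi_1},\qquad\int M\,d\xi\le CN\log d,\qquad\frac{\xi(\{0,1\})}N\le\frac{C\log d}{d^2}\to0.\tag{16}$$

*Step 2: all roots of $p^*$ are real.* Let $p_0$ be the product of $(x-z)^2$ over the atoms $z$ of $\xi$ in $(0,1)$. Multiply it by $x$ if 0 is an atom, and by $1-x$ if 1 is an atom. Then $p^*=p_0h$ for a polynomial $h\ge0$ on $[0,1]$. We claim that $\deg p_0\ge d-1$, so that $\deg h\le1$.

By Assumption 6 and $c\to1/\bar\pi_1$, the set $\{1-c\pi<0\}$ is an interval, possibly empty. Hence there is a nonzero $q\in\mathcal P_2$ with $(1-c\pi)q\ge0$. If $\deg p_0\le d-2$, then $g=p_0q$ belongs to $\mathcal P_d$ and $\int g\,d\xi=0$. Now (15) gives

$$\int_0^1|1-c\pi|\,|g|\,dx\le C\gamma\|g\|_1.\tag{17}$$

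For a small constant $\beta>0$, consider the set $B=\{|1-c\pi|\le\beta d^{-2}\}$. If $\pi$ is maximal at an endpoint, $B$ has length at most $C\beta d^{-2}$. If the maximum is interior, $B$ has length at most $C\beta^{1/2}d^{-1}$ and lies in a fixed compact subinterval of $(0,1)$. In either case, (8) gives $\int_B|g|\le\|g\|_1/2$ when $\beta$ is small enough. The left side of (17) is then at least $\beta d^{-2}\|g\|_1/2$. This contradicts $\gamma=o(d^{-2})$ and proves the claim.

*Step 3: moving the atoms.* Move each interior atom to a treated unit in the same cell with $Y\ge1-\epsilon$. Move an atom at 0 or 1 to the smallest or largest treated covariate, respectively. Call the receiving units *marked*, and let $\xi'$ be the moved measure. Move the roots of $p_0$ in the same way, and call the result $p_1$. Then $p_1$ is zero at the marked units and positive at the other treated units.

Almost surely, $|p_1|$ takes distinct values at all unmarked units. This is because there are only finitely many choices of units as roots, and the covariates have a density. For all sufficiently small $\beta>0$, the polynomial

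$$\tilde p=p_1(h+\beta)\in\mathcal P_d$$

has the same property, and $|\tilde p|$ preserves every strict inequality between the sample values of $|p_1h|$. Let $k$ be the polynomial ranking induced by $-\tilde p(x)^2+\beta'x$ for a sufficiently small $\beta'>0$. The marked units have the highest ranks.

Let $k'$ be any of the rank vectors that make up $NR^*$. A pair ordered differently by $k$ and $k'$ lies in the set $E$ of Lemma 4, applied with $P=p^*$ and $Q=p_1h$. Also, $\sum|k_i-k_i'|$ is at most the number of such ordered pairs. Therefore

$$\sum|R_i^*-k_i/N|\le CNd^2\delta(\log N)^2\le Cd^2(\log N)^4.\tag{18}$$

*Step 4: restoring balance.* Replacing $(R^*,\xi)$ by $(k/N,\xi')$ in (14) creates the imbalance

$$\ell(g)=\gamma\sum\nolimits_T(R_i^*-k_i/N)g_i+\int g\,d(\xi-\xi').$$

By (8) and (18), the first term is at most $Cd^2(\log N)^3\|g\|_1$ in absolute value. Since $\delta=o(d^{-2})$, the values of $M$ within a cell are comparable. By (9), (10) and (16), the second term is at most

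$$C\delta d^2\|g\|_1\int M\,d\xi\le Cd^2(\log N)^3\|g\|_1.$$

Lemma 3 applies. With the resulting $v$, give the treated units the weights

$$w_i=c+\gamma k_i/N+v(k_i)+\xi'(\{X_i\}).$$

These weights are positive and exactly balanced, and they have two further properties:

(i) The weights of unmarked units are within $2\gamma$ of $c$, and decrease strictly with $\tilde p(X_i)>0$.

(ii) There are at most $d+1$ marked units. At these units $\tilde p$ vanishes, and the weights exceed all unmarked weights.

By (16),

$$N^{-1}\sum\nolimits_Tw_iY_i\ge\frac{\mathbb E(TY)}{\bar\pi_1}+(1-\epsilon)\left(1-\frac{\mathbb ET}{\bar\pi_1}\right)-o_p(1)\ge U_1-\epsilon-o_p(1).$$

Apply the same construction to the controls, using units with $Y\le\epsilon$. Their weighted mean is then at most $L_0+\epsilon+o_p(1)$.

*Step 5: one distance for both groups.* Properties (i) and (ii) have the following consequence in either group. Let $q\in\mathcal P_d$ interpolate any prescribed values at the marked units. For large $A$, the index $q-A\tilde p$ takes those values there. At the unmarked units of the group, it is as negative as we wish and is ordered in the same way as the weights.

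The common weights of the two groups tend to $1/\bar\pi_1$ and $1/\bar\pi_0$, which differ by Assumption 6. Start with the group that has the larger limit, and prescribe the values $\log w_i$ at its marked units. For large $A$, all its pairs $(w_i,\eta(X_i))$ lie on the graph of an increasing bijection $\psi_1:(0,\infty)\to\mathbb R$.

In the other group, prescribe the values $\psi_1(w_i)$ at the marked units. Choose $A$ so large that the indices of its unmarked units are below all other indices. The weights of these units are also below all other weights. All $N$ pairs thus lie on one strictly increasing graph. By Section 2.2, there is $\rho_+\in\mathcal R$ with

$$\hat\tau(\rho_+)\ge\tau_U-2\epsilon-o_p(1).$$

Exchanging high and low outcomes gives $\rho_-\in\mathcal R$ with $\hat\tau(\rho_-)\le\tau_L+2\epsilon+o_p(1)$.

Finally, the path $(1-\alpha)\rho_-+\alpha\rho_+$, $0\le\alpha\le1$, stays in $\mathcal R$. By Lemma 1 and the implicit function theorem, $\hat\tau$ is continuous along it, and so takes every intermediate value. Since $\epsilon$ is arbitrary, Theorem 2 follows. ∎

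## C. Proof of Theorem 4

Write $\Gamma=\Gamma_N$ and $\phi=\psi^{-1}$. On $\psi(W)$ we have $1/\Gamma\le\phi'\le1$ and $|\phi''|\le\Gamma$. This interval contains a neighbourhood of fixed size of the range of $\psi(1/\pi)$. Assumption 7 gives $K^{-s/r}\le C/N$. By Jackson's theorem, there is $\eta_K\in\mathcal P_d$ uniformly within $C\Gamma/N$ of $\psi(1/\pi)$.

Let $a_N=\Gamma(K/N)^{1/2}\log N$, and consider

$$S(\theta)=N^{-1}\sum\left[T_i\phi\{\eta_K(X_i)+\theta^Tu_i\}-1\right]u_i,\qquad|\theta|\le a_N.$$

Since $Ka_N\to0$, all arguments of $\phi$ lie in $\psi(W)$. The map $S$ is the gradient of a convex function whose Hessian has eigenvalues at least $\kappa/\Gamma$. With $b$ as in Lemma 1, $|S(0)|\le|b|+C\Gamma K/N=O_p\{(K/N)^{1/2}\}$, uniformly in $\rho$. Hence $S$ has a zero $\hat\theta$ in this ball, and this zero gives the calibration weights. By Taylor's theorem,

$$w_i-\frac1{\pi_i}=\frac{\hat\theta^Tu_i}{\psi'(1/\pi_i)}+O\left\{\Gamma(\hat\theta^Tu_i)^2+\Gamma/N\right\}.\tag{19}$$

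Write $\varepsilon_i=Y_i-m_1(X_i)$ for treated units. Let $e$ be the error of a best uniform approximation to $m_1$ from $\mathcal P_d$, so that $\|e\|_\infty\le CK^{-t/r}$. By balance,

$$\frac1N\sum\nolimits_Tw_iY_i-\frac1N\sum\left\{m_1(X_i)+\frac{T_i\varepsilon_i}{\pi_i}\right\}=\frac1N\sum\nolimits_T\left(w_i-\frac1{\pi_i}\right)(\varepsilon_i+e_i)+\frac1N\sum\left(\frac{T_i}{\pi_i}-1\right)e_i.$$

The last term does not involve $\rho$, has mean zero, and is $O_p(N^{-1/2}K^{-t/r})$. Substitute (19) into the first term on the right. The remainder in (19) contributes at most $C\Gamma(a_N^2+1/N)$. The linear part multiplied by $e_i$ contributes at most $Ca_NK^{-t/r}$. Both are $o(N^{-1/2})$.

It remains to bound $\hat\theta^TN^{-1}\sum_T\varepsilon_iu_i/\psi'(1/\pi_i)$. Let $c_0$ be the left endpoint of $W$, and put

$$Z(c)=N^{-1}\sum\nolimits_T\varepsilon_iu_iI(1/\pi_i>c).$$

This vector does not depend on $\rho$, and $\mathbb E|Z(c)|^2\le CK/N$. On $W$, the function $1/\psi'$ is at most one and its derivative is at most $\Gamma$ in absolute value. Writing it as the integral of its derivative bounds the remaining term by

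$$a_N\left\{|Z(c_0)|+\Gamma\int_W|Z(c)|\,dc\right\}=O_p(\Gamma^2K\log N/N)=o_p(N^{-1/2}),$$

uniformly in $\rho$. Subtracting the corresponding expansion for the controls completes the proof. ∎
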